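# Hidden Independence, Order-Free Excitation and Minimax Identification of Additive Nonlinear Systems With Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper considers additive nonlinear ARX systems with $d$ lagged variables, Gaussian noise, and an i.i.d. input whose density is bounded above and below on its supporting interval. The dynamics are restricted by an $H_\infty$-type gain, which may be any constant. Sparsity, contraction and mixing are not assumed. First, the whole trajectory is shown to be conditionally independent given an explicit auxiliary variable. If a fixed fraction of the outputs falls in a given interval, then a fixed fraction of the samples is exactly i.i.d. uniform given all other samples, past and future. Second, under the same visiting condition, any fixed additive dictionary that is bounded and nondegenerate on the interval is persistently excited after $n\ge Cd\log n$ samples, with a constant independent of $d$. Third, for functions that are $\beta$-smooth in the same $H_\infty$ sense and constant on each side of the interval, the minimax total squared error on the interval is of exact order $(d/n)^{2\beta/(2\beta+1)}$. Uniformly consistent identification of this class is therefore possible if and only if $d=o(n)$. A convex estimator attains the rate. Its error bound extends to functions with affine tails on records that satisfy the visiting condition and have bounded power.**

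***Index Terms*—Additive nonlinear systems, conditional independence, high-dimensional systems, minimax rate, persistent excitation, variable selection.**

## I. Introduction

Two facts make linear autoregressions of high order tractable. The noise excites the regressors whether or not the system is stable [1]. Moreover, for a stable model with polynomial $A$ and noise variance $\sigma^2$, the smallest eigenvalue of the regressor covariance is at least $\sigma^2/\max_{|z|=1}|A(z)|^2$, however many lags are used [2]. Excitation is thus a consequence of the model, and its strength is governed by a gain rather than by the order.

For nonlinear systems, local averaging needs a sample size exponential in the number $d$ of variables. Additive nonlinear ARX (ANARX) models are the usual remedy. Mu, Zheng and Bai [3] identify them by smooth backfitting and select their variables by a nonnegative garrote. Their analysis keeps $d$ fixed and relies on stability and mixing. It also takes an excitation condition as a hypothesis [3, Assumption 2].

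Whether the curse of dimensionality has really been removed depends on the constant in the inequality

$$\operatorname{Var}\Big(\sum_{j=1}^d h_j(X_j)\Big)\ \ge\ \kappa\sum_{j=1}^d\operatorname{Var}h_j(X_j),\tag{1}$$

where the $X_j$ are the lagged variables. A sum of functions can be separated into its terms only as well as $\kappa$ allows. The classical bound for $\kappa$ decays exponentially in $d$ [4], and the theory of backfitting for dependent data treats fixed $d$ [5], [6].

Work with growing $d$ usually assumes a version of (1). It appears as a compatibility condition in [7]. In the recent dense minimax theory of [8], it follows from assuming that the joint density is bounded above and below uniformly in $d$. Guo and Zhang [9] prove dimension-free bounds for pairwise Gaussian variables and their transformations, but the output of a nonlinear system is not of this kind in general. For dynamic models, the rates in [10] and the burn-in times in [11] depend on mixing. Liu and Li [12] study excitation and least squares for parametric additive autoregressions of fixed order.

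This paper proves nonlinear counterparts of the two linear facts and derives the resulting limit of identification. The noise is Gaussian throughout, and the gain is defined in (3) below.

1) The trajectory of every ANARX system of finite gain is a mixture of product measures. Within any record that visits a given interval a fixed fraction of the time, a fixed fraction of the samples is exact white noise (Theorem 1).
2) Under such a visiting condition, (1) holds with $\kappa$ independent of $d$, the variances on the right being taken on that interval. For a fixed dictionary, its sample version holds once $n\ge Cd\log n$ (Theorem 2).
3) For smooth functions with constant tails, the minimax total error is of order $(d/n)^{2\beta/(2\beta+1)}$, with no logarithmic factor, for all model orders up to $n$ (Theorems 3 and 4).

The results cover systems whose mixing time is exponential in $d$, and systems whose Lipschitz constants sum to order $\sqrt d$. To our knowledge, no order-free excitation bound was previously available for nonlinear dynamics of either type.

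Several ideas are borrowed. Completing a square with an auxiliary Gaussian variable is the Hubbard–Stratonovich transformation. We use it in the manner of Bauerschmidt and Bodineau [13]; it has also been applied to the estimation of Ising models [14]. Splitting off a uniform component follows Nummelin [15], and a related property of spin systems is called extractability in [16]. The new points are that a lifting of the samples makes additive dynamics quadratic, with the gain as the operator norm, and that the resulting auxiliary field is exactly white.

The restrictions should be kept in mind. Since [3] assumes bounded noise, neither set of assumptions contains the other. Our constants deteriorate exponentially with the squared gain. Errors are measured on a fixed interval and summed over the functions.

Section II gives the model. Section III treats independence and excitation, and Section IV treats identification and variable selection. Section V contains analytical examples, Section VI concludes, and the Appendix contains the proofs.

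*Notation:* $I=[-1,1]$, and $|\cdot|$ is the Euclidean norm. $\operatorname{Var}_I$ is the variance under the uniform law on $I$, and $\operatorname{osc}_I g=\sup_I g-\inf_I g$. The positive constants $c,C$ may change from line to line. They depend only on the parameters $M,\sigma,\nu,\theta,\gamma,\beta,R$ introduced below, and never on $n$, $d$ or the dictionary.

## II. Problem Formulation

Write $x_{t,0}=y_t$ for the output and $x_{t,1}=u_t$ for the input. Consider

$$y_k=f_0+\sum_{j=1}^{q}\sum_{a=0}^{1}f_{j,a}(x_{k-j,a})+\varepsilon_k,\qquad k=1,\dots,n,\tag{2}$$

with $f_{j,a}(0)=0$ and $d=2q$. The initial values are arbitrary and deterministic, with initial inputs in $I$. A pair $i=(t,a)$ with $1\le t\le n$ is called a *site*, and $a$ is its *channel*. Other intervals are reduced to $I$ by rescaling.

*Assumption 1:* The noise is i.i.d. $\mathcal N(0,\sigma^2)$. The input is i.i.d. and independent of the noise. Its density $p_u$ vanishes outside $I$ and satisfies $1/\nu\le p_u\le\nu$ on $I$.

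Let $w(z)=\frac14\min\{1,z^{-2}\}$, which is a probability density. For an array $h=(h_{j,a})$ of functions, put

$$[h]_w^2=\sup_{\omega}\sum_a\int\Big|\sum_j h_{j,a}(z)e^{\mathrm ij\omega}\Big|^2w(z)\,dz .\tag{3}$$

Define $[h]_I$ in the same way with Lebesgue measure on $I$. The *gain* of the system is $[f']_w$.

*Assumption 2:* The functions $f_{j,a}$ are locally absolutely continuous, and $[f']_w\le M$.

For a linear system the gain is the $H_\infty$ norm of the coefficient polynomials. In general it is at most the sum of the Lipschitz constants, and it can be much smaller. We do not require $M<1$.

Let $\|\cdot\|_\circ$ be the $L^2$ norm belonging to either version of (3), and set $h_{j,a}=0$ for lags that are absent. For finitely supported scalars $v_k$ and functions $\varphi_{t,a}$, Parseval's identity and duality give

$$\sum_{t,a}\Big\|\sum_kv_kh_{k-t,a}\Big\|_\circ^2\le[h]^2|v|^2,\qquad \sum_k\Big(\sum_{j,a}\langle h_{j,a},\varphi_{k-j,a}\rangle\Big)^2\le[h]^2\sum_{t,a}\|\varphi_{t,a}\|_\circ^2 .\tag{4}$$

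In particular, $\sum_{j,a}\|h_{j,a}\|_\circ^2\le[h]^2$. Errors are measured by

$$\|h\|^2=\sum_{j,a}\operatorname{Var}_I(h_{j,a}).$$

A function cannot be identified where the output never goes. For $\theta\in(0,1)$ we therefore introduce the observable event

$$\mathcal V=\{y_t\in I\text{ for at least }\theta n\text{ times }t\le n\}.$$

## III. Hidden Independence and Persistent Excitation

### A. The Independence Structure

*Theorem 1:* Let Assumptions 1 and 2 hold, and put $\Lambda=(1+M)/\sigma$. The following hold on an enlarged probability space.

1) There is a random vector $Y$ given which the $2n$ samples $x_i$ are independent. Their conditional densities $\pi_i$ are positive on $I$. The ratios $\rho_i=\sup_I\pi_i/\inf_I\pi_i$ satisfy
$$\rho_i\le\nu^2\exp(4\Lambda^2+\Lambda\xi_i)\quad\text{on }\{x_i\in I\},\tag{5}$$
where the $\xi_i\ge0$ are i.i.d. with $Ee^{s\xi_i}\le4e^{16s^2}$ for $s\ge0$.

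2) There are $\kappa=\kappa(M,\sigma,\nu,\theta)>0$ and a random set $S$ of sites with the following properties.
   - Given $\mathcal G=\sigma\big(S,(x_i)_{i\notin S}\big)$, the samples $x_i$, $i\in S$, are i.i.d. uniform on $I$.
   - $P(i\in S)\ge\kappa$ whenever $P(x_i\in I)\ge\theta$.
   - Let $\mathcal A$ be the event that $S$ contains at least $\kappa n$ sites of each channel with times in $[\theta n/10,\,n-\theta n/10]$. Then $P(\mathcal V\setminus\mathcal A)\le Ce^{-cn}$.

*Proof:* See the Appendix. ■

Regeneration of a Markov chain of order $q$ ordinarily requires $q$ consecutive minorization events, whose probability is exponentially small in $q$. Theorem 1 instead frees individual samples from both their past and their future, at a cost that does not depend on $q$. The remaining samples may carry arbitrarily long memory.

### B. Order-Free Excitation

Let $h=(h_0,(h_{j,a})_{j\le\ell})$ be an additive function of order $\ell$ whose terms are bounded on $I$. Put

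$$\Phi h=\Big(h_0+\sum_{j,a}h_{j,a}(x_{k-j,a})\Big)_{\ell<k\le n},\qquad |h|_*^2=\sup_{|v|\le1}\sum_{t,a}\Big(\operatorname{osc}_I\sum_kv_kh_{k-t,a}\Big)^2 .$$

Then $|\cdot|_*$ is a seminorm. Since $\operatorname{osc}_Ig\le\sqrt8\,\|g'\|_{L^2(w)}$, (4) gives

$$|h|_*\le\sqrt8\,[h']_w .\tag{6}$$

*Lemma 1:* Let Assumptions 1 and 2 hold. Let $\mathcal H$ be a fixed linear space of such functions, of dimension at most $D$ and order $\ell\le\theta n/10$, and let $s\ge1$. On $\mathcal A$, with conditional probability at least $1-4e^{-s}$ given $\mathcal G$,

$$|\Phi h|\ge c\sqrt n\,\|h\|-C\sqrt{D+s}\,|h|_*\qquad\text{for all }h\in\mathcal H .\tag{7}$$

*Proof:* See the Appendix. ■

*Theorem 2:* Let Assumptions 1 and 2 hold.

1) Let $q<k\le n$, and suppose that $P(y_t\in I)\ge\theta$ for $k-q\le t<k$. Then, whenever the summands are square integrable,
$$\operatorname{Var}\Big(\sum_{j,a}h_{j,a}(x_{k-j,a})\Big)\ge\kappa\|h\|^2 .$$

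2) Let $\phi:\mathbb R\to\mathbb R^m$ have identity covariance under the uniform law on $I$, with $|\phi|\le b$ on $I$. Fix $\gamma\ge0$, and let $n\ge2$ satisfy $n\ge Cmb^2d\log n$. Outside an event of probability $C/n$, the following holds. If $\mathcal V$ occurs and $\max_i|\phi(x_i)|\le n^\gamma$, then
$$\sum_{k=q+1}^n\Big(\vartheta_0+\sum_{j,a}\vartheta_{j,a}^T\phi(x_{k-j,a})\Big)^2\ge cn\sum_{j,a}|\vartheta_{j,a}|^2\tag{8}$$
for all $\vartheta_0\in\mathbb R$ and $\vartheta_{j,a}\in\mathbb R^m$.

*Proof:* See the Appendix. ■

Part 1) is (1), and it requires no smoothness of the $h_{j,a}$. In part 2) the dictionary need not contain the true functions. Since (8) requires $n\ge md$, the dependence of the sample size on the order is optimal up to the logarithm.

Both theorems remain valid if $f_0$ is replaced by any random sequence independent of $(u,\varepsilon)$. One conditions on that sequence, which changes only the vector $b_0$ in the proof of Theorem 1. Thus they allow drift and colored or heavy-tailed disturbances in addition to the Gaussian noise.

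## IV. Identification and Variable Selection for the ANARX System

*Assumption 3:* $|f_0|\le M$. Each $f_{j,a}$ is affine on $(-\infty,-1]$ and on $[1,\infty)$. For an integer $\beta\ge1$, its restriction to $I$ lies in the Sobolev space $H^\beta(I)$, and $[f^{(\beta)}]_I\le M$.

All $d$ functions may be nonzero. The procedure uses $M$ and $\beta$, and a level $\varrho>0$ for selection.

**The gain-constrained spline estimator**

Step 1: Put $m=\lceil(n/q)^{1/(2\beta+1)}\rceil$ and divide $I$ into $2m$ equal cells. Let $\mathcal H_m$ consist of the additive functions of order $q$ whose terms are continuous, vanish at $0$, are polynomials of degree at most $\beta$ on each cell, and are affine on each side of $I$.

Step 2: Compute
$$\widehat f\in\arg\min\Big\{\sum_{k=q+1}^n\big(y_k-(\Phi h)_k\big)^2:\ h\in\mathcal H_m,\ [h']_w\le M,\ |h_0|\le M\Big\}.$$

Step 3: Select $\widehat{\mathcal I}=\{(j,a):\operatorname{Var}_I(\widehat f_{j,a})>\varrho^2/4\}$.

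Step 2 is a finite-dimensional convex problem. For $R\ge1$, let

$$\mathcal E=\mathcal V\cap\Big\{\sum_{t=1}^ny_t^2\le R^2n\Big\}.$$

*Theorem 3:* Under Assumptions 1–3, for all $1\le q\le n$,

$$E\big[\|\widehat f-f\|^2\,\mathbf 1_{\mathcal E}\big]\le C(d/n)^{2\beta/(2\beta+1)}.$$

*Proof:* See the Appendix. ■

When the tails are constant, the condition on the record holds automatically and the rate is exact.

*Theorem 4:* Let $\mathcal F$ be the class of systems that satisfy Assumptions 1–3 and whose functions are constant on each side of $I$. There are $c,C>0$, depending only on $M,\sigma,\nu,\beta$, such that for all $1\le q\le n$,

$$c(d/n)^{2\beta/(2\beta+1)}\le\inf_{\widetilde f}\sup_{\mathcal F}E\|\widetilde f-f\|^2\le\sup_{\mathcal F}E\|\widehat f-f\|^2\le C(d/n)^{2\beta/(2\beta+1)} .$$

The infimum is over all estimators. In particular, uniformly consistent identification over $\mathcal F$ is possible if and only if $d/n\to0$.

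*Proof:* See the Appendix. ■

The whole system is therefore as hard to identify as a single univariate function observed $n/d$ times. This statement is uniform over contractive and strongly metastable systems in $\mathcal F$.

*Corollary 1:* Let Assumptions 1–3 hold. Let $\mathcal I$ index the functions that are nonconstant on $I$, and suppose that $\operatorname{Var}_I(f_{j,a})\ge\varrho^2$ on $\mathcal I$. Then

$$E\big[\#(\widehat{\mathcal I}\,\triangle\,\mathcal I)\,\mathbf 1_{\mathcal E}\big]\le C\varrho^{-2}(d/n)^{2\beta/(2\beta+1)} .$$

On $\mathcal F$ the indicator can be omitted.

*Proof:* Each misclassified index contributes at least $\varrho^2/4$ to $\|\widehat f-f\|^2$. Apply Theorems 3 and 4. ■

On $\mathcal F$, selection is exact with probability tending to one if the right side tends to zero. If the active functions have comparable sizes, with $\varrho^2$ of order $1/\#\mathcal I$, then $d=o(n)$ already makes the number of errors $o(\#\mathcal I)$. We do not claim that these selection conditions are optimal.

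## V. Examples

*Example 1 (dense dynamics):* Let $q$ be a power of two and let $r_j=\pm1$ be the Rudin–Shapiro signs, for which $|\sum_{j\le q}r_je^{\mathrm ij\omega}|\le\sqrt{2q}$ [17]. Take $f_{j,0}=r_jq^{-1/2}g$, where $g$ is a fixed smooth function with $g(0)=0$ that is nonconstant on $I$ and constant on each side of it. The system belongs to $\mathcal F$ with $M$ independent of $q$. Yet every output lag is active, $\|f\|$ does not tend to zero, and the Lipschitz constants sum to order $\sqrt q$.

*Example 2 (exponentially slow mixing):* Let $\sigma=1$ and
$$y_k=\frac6q\sum_{j=1}^q\operatorname{sat}(y_{k-j})+\varepsilon_k,$$
where $\operatorname{sat}$ is the projection onto $I$. This system belongs to $\mathcal F$ with $M=9$.

Start with all outputs equal to $1$. If at most $q/10$ of the last $q$ outputs are below $1$, the conditional mean is at least $4.8$, and $y_k<1$ requires $\varepsilon_k<-3$. By induction, this situation persists as long as every $q$ consecutive noise values include at most $q/10$ below $-3$. By Hoeffding's inequality, a given window violates that condition with probability at most $e^{-q/60}$.

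The start at $-1$ is symmetric. Hence, for large $q$, the initial condition is remembered for $e^{q/120}$ steps with high probability. Theorems 1–4 apply with constants independent of $q$.

*Example 3 (the gain is needed):* Take linear autoregressions whose polynomials $A$, with $A(0)=1$, closely approximate $(1-\alpha z)^{-1/4}$ on the closed unit disc, and let $\alpha\uparrow1$. They are stable. Their variances and their sums of squared coefficients stay bounded, while $\max_{|z|=1}|A|\to\infty$.

As the number of candidate lags grows, the smallest eigenvalue of the stationary covariance tends to $\sigma^2/\max|A|^2$ [2]. Theorem 2 would therefore be false if the supremum over $\omega$ in (3) were replaced by an average.

## VI. Conclusion

An additive system with Gaussian noise and bounded gain contains independent samples at a positive density, provided its output visits the interval of interest at a positive frequency. This yields excitation constants that do not depend on the order. For smooth functions with constant tails, it also yields the exact minimax rate and the necessary and sufficient condition $d=o(n)$. Bounded noise, and the sharp dependence of the constants on the gain, are not settled here.

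## Appendix: Main Theoretical Proofs

### Proof of Theorem 1

*Lifting.* For $z\in\mathbb R$, define
$$\chi^0_z(v)=\frac{\mathbf 1\{0<v\le z\}-\mathbf 1\{z<v\le0\}}{w(v)}\in L^2(w).$$
Then $\langle g,\chi^0_z\rangle=\int_0^zg$. For $z,z'\in I$ we have $\|\chi_z^0-\chi_{z'}^0\|_{L^2(w)}^2=4|z-z'|\le8$.

Let $H\subset L^2(w)$ be the finite-dimensional span of the constant $1$ and all $f_{j,a}'$. Let $\chi_z$ be the orthogonal projection of $\chi_z^0$ onto $H$. Then
$$z=\langle1,\chi_z\rangle,\qquad f_{j,a}(z)=\langle f_{j,a}',\chi_z\rangle .$$
With $\chi(x)=(\chi_{x_i})_i\in H^{2n}$, equation (2) reads
$$\varepsilon=V\chi(x)+b_0 .$$
Here $V:H^{2n}\to\mathbb R^n$ is linear, and the deterministic vector $b_0$ collects $f_0$ and the initial values. By (4), $\|V\|\le1+M=\sigma\Lambda$.

For a fixed input, the map $y\mapsto\varepsilon$ is triangular with unit diagonal. The density of $x$ is therefore proportional to
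$$\prod_tp_u(x_{t,1})\,\exp\Big(-\frac{|V\chi(x)+b_0|^2}{2\sigma^2}\Big).$$

*Completing the square.* Put $Q=(\Lambda^2\,\mathrm{Id}-V^*V/\sigma^2)^{1/2}$. Let $\Gamma$ be a standard Gaussian vector in $H^{2n}$, independent of the system, and define
$$Y=Q\chi(x)+\Gamma .$$
The conditional density given $Y$, at a point $x'$, is proportional to the preceding density multiplied by $\exp(-|Y-Q\chi(x')|^2/2)$. Since $Q^2+V^*V/\sigma^2=\Lambda^2\,\mathrm{Id}$, it is proportional to
$$\prod_tp_u(x'_{t,1})\,\exp\Big(\langle Z,\chi(x')\rangle-\frac{\Lambda^2}2|\chi(x')|^2\Big),\qquad Z=QY-V^*b_0/\sigma^2 .$$
This expression is a product over the sites, which proves conditional independence.

*The field is white.* Substituting the definition of $Y$ gives
$$Z=\Lambda^2\chi(x)+\Lambda W,\qquad W=\Lambda^{-1}\big(Q\Gamma-V^*\varepsilon/\sigma^2\big).$$
The vector $W$ is centered Gaussian with covariance $\Lambda^{-2}(Q^2+V^*V/\sigma^2)=\mathrm{Id}$. Its blocks $W_i\in H$ are therefore i.i.d., and
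$$\pi_i(z)\ \propto\ p_i^0(z)\exp\Big(\Lambda\langle W_i,\chi_z\rangle-\frac{\Lambda^2}2|\chi_z-\chi_{x_i}|^2\Big),$$
where $p_i^0=1$ at output sites and $p_i^0=p_u$ at input sites. This gives (5) with $\xi_i=\operatorname{osc}_{z\in I}\langle W_i,\chi_z\rangle$.

Extend $W_i$ to an isonormal Gaussian process on $L^2(w)$. Its values at $\chi_z^0$, $z\in I$, have the increments of a Brownian motion $B$ on a time interval of length $8$. Their conditional expectations given $W_i$ are $\langle W_i,\chi_z\rangle$. By Jensen's inequality and the reflection principle,
$$Ee^{s\xi_i}\le E\exp\Big(2s\sup_{[0,8]}|B|\Big)\le4e^{16s^2}.$$
This proves part 1).

*Splitting.* Choose $\xi_*$, depending only on $\theta$, such that $P(\xi_i>\xi_*)\le\theta/8$. Put $r=\nu^2\exp(4\Lambda^2+\Lambda\xi_*)$. Call a site *eligible* if $x_i\in I$ and $\rho_i\le r$. Given $(x,Y)$, put each eligible site in $S$ independently with probability
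$$\frac{\pi_i(I)}{2r\,\pi_i(x_i)},\qquad\text{where }\pi_i(I)=\int_I\pi_i .$$
This number lies in $[r^{-2},1]$, because $\pi_i(I)/(2r)\le\pi_i\le r\pi_i(I)/2$ on $I$.

The ratio $\rho_i$ is a function of $Y$. Hence, given $Y$, the pairs $(x_i,\mathbf 1\{i\in S\})$ are independent, and on $\{i\in S\}$ the density of $x_i$ is constant on $I$. So the selected samples are i.i.d. uniform given $(Y,\mathcal G)$, and therefore also given $\mathcal G$.

By (5), a site with $x_i\in I$ and $\xi_i\le\xi_*$ is eligible. Put $\kappa=\theta/(4r^2)$. If $P(x_i\in I)\ge\theta$, then $P(i\in S)\ge(\theta-\theta/8)r^{-2}\ge\kappa$.

For the last assertion we may assume $n\ge20/\theta$. At most $\theta n/4$ times then lie outside the stated time interval. By Hoeffding's inequality, except with probability $Ce^{-cn}$, at most $\theta n/4$ sites of each channel have $\xi_i>\xi_*$. On $\mathcal V$, this leaves at least $\theta n/2$ eligible sites of each channel in the time interval. Chernoff's bound for the independent selections completes the proof. ■

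### Proof of Lemma 1

We use the following consequence of Talagrand's convex distance inequality [18, Theorem 4.1.1]. Let $F$ be a function of independent variables. Suppose that for each $x$ there is a vector $o\ge0$ with $|o|\le L$ such that $F(x)-F(x')\le\sum_io_i\mathbf 1\{x_i\ne x_i'\}$ for all $x'$. Then
$$P(|F-\operatorname{med}F|\ge t)\le4e^{-t^2/(4L^2)} .\tag{9}$$

Work conditionally on $\mathcal G$, on the event $\mathcal A$. Write $\Phi h=Ah+\Xi h$, where $Ah=E[\Phi h\mid\mathcal G]$. Let $\Pi$ be the orthogonal projection onto $A\mathcal H$. It is now deterministic and has rank at most $D$. Define the seminorm
$$F(h)=|(\mathrm{Id}-\Pi)\Xi h|=|(\mathrm{Id}-\Pi)\Phi h|\le|\Phi h| .$$

*A fixed function.* The terms in one coordinate of $\Xi h$ involve distinct sites. Therefore
$$E|\Xi h|^2=\sum_{j,a}\#\{\ell<k\le n:(k-j,a)\in S\}\operatorname{Var}_I(h_{j,a})\in\big[\kappa n\|h\|^2,\ n\|h\|^2\big].$$
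For a unit vector $v$, the variable $\langle v,\Xi h\rangle$ is a sum of independent centered terms, one for each site of $S$. Their squared oscillations sum to at most $|h|_*^2$. Summing variances over an orthonormal basis of $A\mathcal H$ gives $E|\Pi\Xi h|^2\le D|h|_*^2$. Hence
$$\sqrt{\kappa n}\,\|h\|-\sqrt D\,|h|_*\le\big(EF(h)^2\big)^{1/2}\le\sqrt n\,\|h\| .$$

Moreover, $F(h)$ is the maximum of $\langle v,\Xi h\rangle$ over $v\perp A\mathcal H$ with $|v|\le1$. Taking for $o$ the oscillations belonging to a maximizer shows that (9) holds with $L=|h|_*$. Integrating (9) shows that the median differs from $(EF(h)^2)^{1/2}$ by at most $4|h|_*$.

*All functions.* Put $N(h)=\sqrt n\|h\|+\sqrt{D+s}\,|h|_*$. Since $F$ vanishes wherever $N$ does, we may pass to a quotient and treat $N$ as a norm. For $0<\delta\le1/2$, its unit ball has a $\delta$-net with at most $(3/\delta)^D$ points. By (9), with probability at least $1-4e^{-s}$, all net points satisfy
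$$\sqrt{\kappa n}\,\|h\|-C_\delta\sqrt{D+s}\,|h|_*\le F(h)\le C_\delta,\qquad C_\delta=C\sqrt{\log(3/\delta)}\ge1 .$$
The upper bound and the triangle inequality give $F\le2C_\delta N$ on all of $\mathcal H$. Comparing any $h$ with $N(h)=1$ with its nearest net point, and using homogeneity, we obtain
$$F(h)\ge\sqrt{\kappa n}\,\|h\|-C_\delta\sqrt{D+s}\,|h|_*-4\delta C_\delta N(h).$$
Choose $\delta$ so that $4\delta C_\delta\le\sqrt\kappa/2$. This proves (7). ■

### Proof of Theorem 2

For part 1), the variance is at least the expected conditional variance given $\mathcal G$. By Theorem 1, the latter equals
$$\sum_{j,a}P\big((k-j,a)\in S\big)\operatorname{Var}_I(h_{j,a})\ge\kappa\|h\|^2 .$$

For part 2), a direct use of Lemma 1 would require $n$ of order $d^2$. We instead split the coefficient sequence into frequency bands, each of which lies essentially in a space of dimension $O(m\log n)$.

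*A filter bank.* Let $\ell=10q$. Choose $J\le C\log n$ such that $\eta=(\pi/10)^{2J}\le n^{-\gamma-4}$. Put
$$G(t)=\sin^{2J}(\pi t/\ell),\qquad g(t)=G(t)\mathbf 1\{0<t<\ell\},\qquad t\in\mathbb Z .$$
Then $|g|\ge1$. For the $\ell$ frequencies $\alpha=2\pi p/\ell$, $0\le p<\ell$, let $g_\alpha(t)=g(t)e^{\mathrm i\alpha t}/|g|$. Orthogonality of characters gives, for every finitely supported scalar or vector sequence $z$,
$$\frac1\ell\sum_\alpha|g_\alpha*z|^2=|z|^2 .\tag{10}$$

Write $\vartheta_j=(\vartheta_{j,0},\vartheta_{j,1})\in\mathbb R^{2m}$ and $\vartheta=(\vartheta_j)_{1\le j\le q}$. Let $z_k$ be the expression that is squared in (8) for $q<k\le n$, and let $z_k=0$ otherwise. For $11q<k\le n$, the value $(g_\alpha*z)_k$ is an additive function of order $11q$, with coefficient sequence $g_\alpha*\vartheta$ and some complex intercept.

*Each band has low dimension.* Define
$$\vartheta_j^\alpha=\frac{e^{\mathrm i\alpha j}}{|g|}\sum_{t=1}^qG(j-t)e^{-\mathrm i\alpha t}\vartheta_t,\qquad1\le j\le11q .$$
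With $g$ in place of $G$, this would be $(g_\alpha*\vartheta)_j$. On the arguments that occur, $|G-g|\le\eta$. Since the sample size condition ensures $11q\le\theta n/10$, it follows that
$$|\vartheta^\alpha-g_\alpha*\vartheta|\le\eta n|\vartheta| .\tag{11}$$

The function $G$ is a trigonometric polynomial of degree $J$ in $2\pi t/\ell$. Hence the real and imaginary parts of $\vartheta^\alpha$ lie in a fixed real space of dimension at most $4m(2J+1)$. Let $\mathcal H_\alpha$ be the corresponding space of additive functions, with a free intercept. A member $h$ with coefficient sequence $\zeta$ has $\|h\|=|\zeta|$, and Young's inequality gives $|h|_*\le2b\sqrt{11q}\,|\zeta|$.

Apply Lemma 1 to every $\mathcal H_\alpha$ with $s=\max\{1,2\log n\}$. Except with probability $C/n$, on $\mathcal V$ we have
$$|\Phi h|\ge\big(c\sqrt n-Cb\sqrt{mq\log n}\,\big)|\zeta|\ge c'\sqrt n\,|\zeta|$$
for all $\alpha$ and all $h\in\mathcal H_\alpha$, where $0<c'\le1$. Adding the squared real and imaginary parts extends this bound to $\vartheta^\alpha$.

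*Summing the bands.* If $\max_i|\phi(x_i)|\le n^\gamma$, changing the coefficients by a vector $e$ changes $\Phi h$ by at most $2n^{\gamma+1}|e|$. Together with (11), this yields
$$|g_\alpha*z|\ge c'\sqrt n\,|g_\alpha*\vartheta|-3n^{-2}|\vartheta| .$$
Take the root mean square over $\alpha$ and apply (10) to both $z$ and $\vartheta$. The result is $|z|\ge(c'\sqrt n-3n^{-2})|\vartheta|$, which proves (8). ■

### Proof of Theorem 3

The Poincaré inequality and (4) give $\|h\|\le C[h']_w$, so the loss is bounded by a constant. We may therefore assume $q\le\theta n/10$. Put $D=\dim\mathcal H_m$. Then $D$ is of order $qm$, and $D/n\le Cm^{-2\beta}$.

*Approximation.* Define $f^\circ\in\mathcal H_m$ as follows. Keep $f_0$ and the tail slopes. On $I$, replace each $f_{j,a}'$ by its $L^2(I)$ projection onto the piecewise polynomials of degree at most $\beta-1$. Since $w$ is constant on $I$, the gain does not increase, and $f^\circ$ is feasible in Step 2.

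The projection preserves integrals over cells. Thus $e=f-f^\circ$ vanishes at all knots and outside $I$. The construction is linear, so polynomial approximation and the Poincaré inequality on each cell apply to $\sum_jf_{j,a}e^{\mathrm ij\omega}$ for every $\omega$. They give
$$\|e\|\le[e]_I\le Cm^{-\beta}.$$

Let $T_i=\sup_I\pi_i\le\rho_i\pi_i(I)/2$. Since $\pi_i(I)=P(x_i\in I\mid Y)$, (5) gives
$$ET_i^2\le E\big[\rho_i^2\pi_i(I)\big]=E\big[\rho_i^2\mathbf 1\{x_i\in I\}\big]\le C .$$
Given $Y$, the samples are independent. The conditional variances of the coordinates of $\Phi e$ therefore sum to at most $[e]_I^2\sum_iT_i$. By the second inequality in (4), with $\varphi_i=\pi_i|_I$, their squared conditional means sum to at most $2[e]_I^2\sum_iT_i^2$. Consequently,
$$E|\Phi e|^2\le Cnm^{-2\beta}.\tag{12}$$

*The noise.* We use the following coordinates on $\mathcal H_m$. For each function, take an orthonormal basis of the mean-zero splines under the uniform law on $I$, extended by constants outside $I$. Add the two tail functions $(z-1)_+$ and $(-z-1)_+$. Finally, add one common intercept. The squares of the spline basis functions of one term sum to at most $Cm$ at every point.

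Let $K$ be the sample Gram matrix in these coordinates. Let $K_0$ be diagonal, with entries $n$ at the spline coordinates and $D$ at the other $2d+1$ coordinates. On $\mathcal E$, Hadamard's inequality gives
$$\log\frac{\det(K_0+K)}{\det K_0}\le Cdm+(2d+1)\log(1+nR^2/D)\le CD,$$
where we used $n/q\le m^{2\beta+1}$.

Put $\Delta=\widehat f-f^\circ$, so that $[\Delta']_w\le2M$ and $|\Delta_0|\le2M$. By (4), the squared tail coordinates of $\Delta$ sum to at most $C$. Its intercept coordinate is $\Delta_0$ plus the mean on $I$ of $\sum_{j,a}\Delta_{j,a}$. This is bounded by $C$, by (3) at $\omega=0$. Hence
$$\Delta^TK_0\Delta\le n\|\Delta\|^2+CD .$$

Let $\psi_k$ be the predictable regressor vector in these coordinates. The self-normalized inequality [19, Theorem 1] states that, with probability at least $1-e^{-s}$,
$$\Big|(K_0+K)^{-1/2}\sum_k\psi_k\varepsilon_k\Big|^2\le\sigma^2\Big(\log\frac{\det(K_0+K)}{\det K_0}+2s\Big).$$
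Taking $s=D$, we obtain on $\mathcal E$, except with probability $e^{-D}$,
$$\langle\varepsilon,\Phi\Delta\rangle\le C\sqrt D\,\big(|\Phi\Delta|+\sqrt n\|\Delta\|+\sqrt D\big).\tag{13}$$

*Conclusion.* By Theorem 1, Lemma 1 with $s=D$, and (6), on $\mathcal E$ we have
$$\sqrt n\,\|\Delta\|\le C|\Phi\Delta|+C\sqrt D,\tag{14}$$
except with probability $4e^{-D}+Ce^{-cn}$.

The minimizing property of $\widehat f$ gives $|\Phi\Delta|^2\le2\langle\varepsilon+\Phi e,\Phi\Delta\rangle$. Inserting (13) and (14) yields $|\Phi\Delta|^2\le C(D+|\Phi e|^2)$. A second use of (14) gives
$$n\|\Delta\|^2\le C\big(D+|\Phi e|^2\big).$$
Take expectations and use (12). The exceptional events contribute at most $C(e^{-D}+e^{-cn})\le Cm^{-2\beta}$, because the loss is bounded and $D\ge m$. Adding $\|e\|^2$ completes the proof. ■

### Proof of Theorem 4

*Upper bound.* Let $\mu_k=y_k-\varepsilon_k$. With constant tails,
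$$f_{j,a}(z)=\langle f_{j,a}',\chi^0_{\operatorname{sat}z}\rangle,\qquad\|\chi^0_{\operatorname{sat}z}\|^2_{L^2(w)}\le4 .$$
At most $4n$ samples enter (2), including the initial values. Hence (4) gives, for every realization,
$$\sum_{k=1}^n\mu_k^2\le2nM^2+2M^2\cdot16n=34M^2n .$$
At least half of the $\mu_k$ therefore satisfy $|\mu_k|\le9M$. At each such time, the conditional probability of $y_k\in I$ given the past is at least some $p_0(M,\sigma)>0$. By Azuma's inequality, $\mathcal V$ holds with $\theta=p_0/4$ except with probability $e^{-cn}$.

Also, $\sum y_k^2\le(68M^2+4\sigma^2)n$ except with probability $e^{-cn}$. For these parameters, $P(\mathcal E^c)\le2e^{-cn}$. Theorem 3 and the boundedness of the loss give the upper bound.

*Lower bound.* Take a uniform input, zero initial values, $f_0=0$ and $f_{j,0}=0$. Let $m$ be as in Step 1 and put $N=qm$. We need exponentially many separated coefficient arrays of bounded gain. We obtain them by a Gaussian volume argument of the kind used by Kashin and Gluskin for bounded polynomials.

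Give $\zeta\in\mathbb R^{q\times m}$ independent $\mathcal N(0,1/q)$ entries, and put $p_l(\omega)=\sum_j\zeta_{jl}e^{\mathrm ij\omega}$. Let $B$ be the set on which the real and imaginary parts of every $p_l$ are at most $3$ in absolute value at $8q$ equally spaced frequencies. These are $16N$ centered, jointly Gaussian variables of variance at most one. Šidák's inequality [20] bounds the probability of an intersection of such symmetric slabs below by the product of their probabilities. Thus
$$P(B)\ge(1-2e^{-9/2})^{16N}\ge e^{-N}.$$
On $B$, Bernstein's inequality $\|p_l'\|_\infty\le q\|p_l\|_\infty$ gives $\|p_l\|_\infty\le C$.

A Euclidean ball of radius $r_0\sqrt m$ has probability at most $(r_0\sqrt e)^N$. This equals $e^{-4N}$ for $r_0=e^{-9/2}$. A maximal $r_0\sqrt m$-separated subset $B_0$ of $B$ therefore has at least $e^{3N}$ elements.

Fix a nonzero smooth function $\psi$ with integral zero and support in $(0,1)$. For $\zeta\in B_0$, define
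$$f_{j,1}^\zeta(z)=\tau m^{-\beta}\sum_{l=1}^m\zeta_{jl}\,\psi(mz-l+1).$$
The bumps have disjoint supports, so both $[(f^\zeta)']_w$ and $[(f^\zeta)^{(\beta)}]_I$ are at most $C\tau$. For a small constant $\tau$, all these systems belong to $\mathcal F$. For $\zeta\ne\zeta'$ in $B_0$,
$$\|f^\zeta\|^2\le C\tau^2m^{-2\beta},\qquad\|f^\zeta-f^{\zeta'}\|^2\ge c\tau^2m^{-2\beta}.$$

The inputs are independent and the functions are centered. The Kullback–Leibler divergence of each system from the zero system is therefore at most
$$\frac{n\|f^\zeta\|^2}{2\sigma^2}\le C\tau^2N\le N,$$
after decreasing $\tau$ if necessary. By Fano's inequality, every test among these systems has average error probability at least
$$1-\frac{N+\log2}{3N}>0.4 .$$
Applying this to the test that picks the $f^\zeta$ nearest to an estimator gives a risk of at least $cm^{-2\beta}$. Since $m\le2(n/q)^{1/(2\beta+1)}$, the lower bound follows. ■

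## References

[1] T. L. Lai and C. Z. Wei, "Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters," *J. Multivariate Anal.*, vol. 13, pp. 1–23, 1983.

[2] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. Berkeley, CA: Univ. California Press, 1958.

[3] B. Mu, W. X. Zheng, and E.-W. Bai, "Variable selection and identification of high-dimensional nonparametric additive nonlinear systems," *IEEE Trans. Autom. Control*, vol. 62, no. 5, 2017.

[4] C. J. Stone, "Additive regression and other nonparametric models," *Ann. Statist.*, vol. 13, pp. 689–705, 1985.

[5] E. Mammen, O. Linton, and J. Nielsen, "The existence and asymptotic properties of a backfitting projection algorithm under weak conditions," *Ann. Statist.*, vol. 27, pp. 1443–1490, 1999.

[6] L. Wang and L. Yang, "Spline-backfitted kernel smoothing of nonlinear additive autoregression model," *Ann. Statist.*, vol. 35, pp. 2474–2503, 2007.

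[7] K. Gregory, E. Mammen, and M. Wahl, "Optimal estimation of sparse high-dimensional additive models," arXiv:1603.07632.

[8] B. Ferrere, F. Gamboa, and J.-M. Loubes, "Minimax additive regression under unknown dependent designs," arXiv:2609.39212, 2026.

[9] Z. Guo and C.-H. Zhang, "Extreme eigenvalues of nonlinear correlation matrices with applications to additive models," arXiv:1904.12897.

[10] H. H. Zhou and G. Raskutti, "Non-parametric sparse additive auto-regressive network models," arXiv:1801.07644.

[11] I. Ziemann and S. Tu, "Learning with little mixing," arXiv:2206.08269.

[12] Z. Liu and C. Li, "Asymptotic behavior of least squares estimator for nonlinear autoregressive models," arXiv:1909.06773.

[13] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, vol. 276, pp. 2582–2588, 2019.

[14] C. Daskalakis, V. Kandiros, and R. Yao, "Estimating Ising models in total variation distance," preprint, 2025.

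[15] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrsch. Verw. Gebiete*, vol. 43, pp. 309–318, 1978.

[16] E. I. Broman, O. Häggström, and J. E. Steif, "Refinements of stochastic domination," *Probab. Theory Related Fields*, vol. 136, pp. 587–603, 2006.

[17] W. Rudin, "Some theorems on Fourier coefficients," *Proc. Amer. Math. Soc.*, vol. 10, pp. 855–859, 1959.

[18] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, pp. 73–205, 1995.

[19] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Adv. Neural Inf. Process. Syst.*, vol. 24, 2011.

[20] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, pp. 626–633, 1967.
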